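# Sharp thresholds on the linearization errors in non-smooth non-convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many oracle calls a deterministic method needs to find a point whose Goldstein $\epsilon$-subdifferential contains a vector of norm at most $\delta$. The linearization errors between points at distance at most $\epsilon$ are assumed to be at least $-\beta$. For fixed, sufficiently large bounds on the Lipschitz constant and the initial gap, the cost is bounded independently of the dimension $n$ if $\beta<2\epsilon\delta$, and is exponential in $n$ if $\beta>2\epsilon\delta$. The stopping test based on a convex combination of nearby subgradients has half this range: its cost is bounded if $\beta<\epsilon\delta$ and unbounded if $\beta>\epsilon\delta$. The factor two is gained by using the concave elements of the bundle. If the bound on the errors holds at all distances, the test always has bounded cost. For large $\kappa=\beta/(\epsilon\delta)$ and $n\ge4$, this cost lies between $(\kappa/C)^{n-3}$ and $O((4\kappa+9)^n)$, with $C$ an absolute constant.

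**Keywords:** non-smooth optimization; bundle methods; non-convex optimization; oracle complexity

**AMS Subject Classifications:** 90C26; 90C60; 65K05

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is $L$-Lipschitz and the starting point $x_0$ satisfies $f(x_0)-\inf f\le\Delta$. An oracle returns the value of $f$ and one arbitrary Clarke subgradient at any point. Following Goldstein [1], we call $y$ *$(\epsilon,\delta)$-stationary* if
$$\partial^G_\epsilon f(y)\triangleq\operatorname{conv}\{\partial f(x)\mid\|x-y\|\le\epsilon\}$$
contains a vector of norm at most $\delta$. Such a vector is a *certificate* if it is a convex combination of subgradients actually returned by the oracle within distance $\epsilon$ of $y$.

Fuduli, Gaudioso and Nurminski [2], building on [3], split the bundle into a convex part $I_+$ and a concave part $I_-$ according to the sign of the linearization errors. Negative errors are truncated at a level $-\beta$. For weakly semismooth functions with a compact level set, their method ends with a certificate after finitely many steps. The concave part helps to compute directions, but it is discarded before the stopping test.

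We ask how far this finite termination can be improved to a complexity bound. To this end we read $\beta$ as a property of $f$: no linearization error between points at distance at most $\epsilon$ is below $-\beta$. The answer depends on
$$\kappa\triangleq\frac{\beta}{\epsilon\delta}.$$

Table 1. Worst-case number of oracle calls for deterministic methods.

| | Stationary point | Certificate |
|---|---|---|
| $\kappa<1$ | dimension-free | dimension-free |
| $1<\kappa<2$ | dimension-free | unbounded, even for $n=1$ |
| $\kappa>2$ | at least $(\kappa/2)^{(n-2)/2}$, for $n\ge3$ | unbounded, even for $n=1$ |

The lower bounds in Table 1 assume $L\epsilon>\beta$ and $\Delta>2\beta$. They hold for smooth functions with compact level sets, so they apply within the setting of [2]. The upper bounds need no semismoothness. We also treat functions whose errors are at least $-\beta$ at all distances. For these we give nearly matching bounds on the cost of a certificate when $\kappa$ is large.

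Randomized methods find stationary points of general Lipschitz functions at a dimension-free cost [4,5]. Deterministic methods cannot do so [6,7], and Kornowski [8] and Ding and Yuan [9] have shown that they need exponentially many calls when $\delta/L$ is small. Dimension-free deterministic bounds are known for smooth functions [6], for functions with a bounded non-convexity modulus and a directional oracle [10], and for $\delta>L/\sqrt2$ [9]. Our hypothesis implies none of these conditions. In smooth optimization, violations of convexity have been exploited in a different way in [11].

The first row of Table 1 follows from the classical argument of Wolfe [12]. The main new point is that the tractable range extends to all $\kappa<2$, beyond the reach of certificates, and that the constant 2 is optimal. For its optimality we use the constant answers of [6,7], and the random direction and interpolation of [8,9], calibrated to give the exact constant. Constant answers violate a bound on the errors at all distances. In that case we use instead a vector field with a hidden zero, as Ding and Yuan [13] do for constrained problems. The field is modelled on the path constructions of [14,15], and we build it directly in order to obtain the exponent $n-3$.

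Section 2 explains the use of the concave elements. Two algorithms are stated in Section 3 and analysed in Section 4. The lower bounds of Table 1 are proved in Section 5, and globally bounded errors are the subject of Section 6.

We write $B(x,r)$ for the closed Euclidean ball, $\hat m$ for $m/\|m\|$, and $\operatorname{Nr}(A)$ for the vector of minimum norm in a non-empty closed convex set $A$.

## 2. The basic approach

Our assumptions are the following.

**A1** $f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$.

**A2** Whenever $\|z-x\|\le\epsilon$ and $g\in\partial f(x)$,
$$f(z)-f(x)-g^T(z-x)\ge-\beta.\tag{2.1}$$

A method knows these parameters and makes its first call at $x_0$. Only oracle calls are counted.

Replacing $f$ by $f(\epsilon x)/(\epsilon\delta)$ reduces everything to $\epsilon=\delta=1$. **We use these units unless stated otherwise.** To recover the general statements, replace $\beta,L,\Delta$ by $\kappa,L/\delta,\Delta/(\epsilon\delta)$.

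We shall often use the inequality
$$a^T\operatorname{Nr}(A)\ge\|\operatorname{Nr}(A)\|^2,\qquad a\in A.\tag{2.2}$$
The first two lemmas are standard [1,12].

**LEMMA 2.1** *Let $r\ge1$. If $y$ is not $(r,1)$-stationary, there is a unit vector $w$ such that*
$$g^Tw>1\quad\text{for all }g\in\partial_r^Gf(y),\qquad f(y-w)\le f(y)-1.\tag{2.3}$$

*Proof* Normalize $\operatorname{Nr}(\partial_r^Gf(y))$, and apply (2.2) and Lebourg's mean value theorem. □

**LEMMA 2.2** *If $\|m\|,\|g\|\le L$ and $g^Tm\le\|m\|^2-s$ with $s>0$, then*
$$\|\operatorname{Nr}([m,g])\|^2\le\|m\|^2-\frac{s^2}{4L^2}.$$

*Proof* We have $\|m+t(g-m)\|^2\le\|m\|^2-2ts+4L^2t^2$. Take $t=s/(4L^2)$, which is at most $1/2$. □

Our methods try to locate the vector $w$ of Lemma 2.1, and stop when they have shown that it cannot exist. Given a unit vector $w$, call $p$ *sound* if $p^T(w-p)\ge0$. A sound vector satisfies
$$\|p\|\le1,\qquad\|w-p\|^2\le1-\|p\|^2,\qquad\|w-2p\|\le1.\tag{2.4}$$
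We update $p$ by Haugazeau's projection onto two half-spaces [16]. For $b>0$, put
$$\operatorname{Cut}(p,a,b)\triangleq\operatorname{Nr}\{v\mid p^T(v-p)\ge0,\ a^T(v-p)\ge b\}.$$
We say that the cut *fails* if this set is empty or the resulting vector has norm greater than 1.

**LEMMA 2.3** *If $p'=\operatorname{Cut}(p,a,b)$ exists, then $\|p'\|^2\ge\|p\|^2+b^2/\|a\|^2$. If $p$ is sound and $a^T(w-p)\ge b$, then the cut does not fail and $p'$ is sound.*

*Proof* The two constraints give $\|p'\|^2\ge\|p\|^2+\|p'-p\|^2$ and $\|p'-p\|\ge b/\|a\|$. Under the further hypotheses $w$ satisfies both constraints, so (2.2) shows that $p'$ is sound. □

Suppose now that $p$ is sound and that the oracle is called at $x=y-2p$. By (2.4), the unknown descent point $y-w$ lies within distance 1 of $x$. Hence (2.1) and (2.3) give
$$g^T(w-2p)\ge f(x)-f(y)+1-\beta.\tag{2.5}$$
The usual inequality $g^Tw>1$ separates $w$ from $p$ when $g^Tp$ is small. Inequality (2.5) does so when $g^Tp$ is large. For $\beta<2$ the two ranges overlap.

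## 3. The algorithms

Let $0\le\beta<2$ and
$$\eta\triangleq\frac{2-\beta}{5}.$$
Both methods repeat a main iteration, starting from the stability centre $y=x_0$. The first is very simple, but doubles the stationarity radius.

**ALGORITHM 3.1** (Main iteration, radius 2)

(0) Set $p:=0$.

(1) Call the oracle at $x:=y-2p$, obtaining $g$. If $f(x)\le f(y)-\eta$, EXIT with the new centre $x$.

(2) If $\operatorname{Cut}(p,g,\eta)$ fails, STOP and return $y$. Otherwise set $p:=\operatorname{Cut}(p,g,\eta)$ and go to 1.

Consider a null step with $g^Tp\ge1$, so that the usual inequality is of no help. Its linearization error at $y$ is
$$f(y)-f(x)-2g^Tp<\eta-2<-\beta.$$
By A2, $x$ is then at distance greater than 1 from $y$. Such an element would be placed in $I_-$ by the method of [2].

To keep the original radius we need a *local search*. Its input is a point $c$, a radius $\rho\in(0,1]$ and a level $\lambda$. It produces one of the following outcomes:

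(a) a certificate at $c$;

(b) a point $x=c-\rho u$, with $\|u\|=1$, and $g\in\partial f(x)$, such that $f(x)+\rho g^Tu>\lambda$;

(c) an evaluated point $y'$ and a vector $m'\in\partial_1^Gf(y')$, such that
$$f(y')+\rho\min\{2,\|m'\|\}\le\lambda+2\eta.$$

The local search is constructed in Lemma 4.3. For the second method we assume, without loss of generality, that $L\ge2$. Its state is a pair $(y,m)$ with $m\in\partial_1^Gf(y)$. Initially $m$ is the subgradient returned at $x_0$.

**ALGORITHM 3.2** (Main iteration, radius 1)

(0) If $\|m\|\le1$, STOP and return $y$. If $\|m\|\le2$, go to 2.

(1) Call the oracle at $x:=y-\hat m$, obtaining $g$. If $g^T\hat m>2-\eta$, EXIT with the new state $(x,g)$. Otherwise set $m:=\operatorname{Nr}([m,g])$ and go to 0.

(2) Set
$$\rho:=\frac{e^{-\eta}}{\|m\|},\qquad\lambda:=f(y)+\beta-1+\eta,\qquad P:=\left\{\frac{m}{\|m\|^2}\right\}.$$

(3) If the list $P$ is empty, STOP and return $y$. Otherwise remove a vector $p$ from $P$ and run the local search with $c:=y-p$.

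(4) In case (a), STOP and return $c$. In case (c), EXIT with the new state $(y',m')$. In case (b), append to $P$ the result of each of the cuts
$$\operatorname{Cut}(p,g,\eta),\qquad\operatorname{Cut}(p,-u,\|p\|-\rho)\tag{3.1}$$
that does not fail, and go to 3.

By Lemma 2.3, every vector in $P$ has norm at least $1/\|m\|>\rho$. Thus the last argument of the second cut is positive.

## 4. Convergence

Assumptions A1 and A2 are in force throughout this section. We first record the classical case.

**PROPOSITION 4.1** *Let $\beta<1$ and $s=(1-\beta)/2$. A certificate can be found in $O((1+\Delta/s)(1+L^2/s^2))$ calls.*

*Proof* At a centre $y$, start with the subgradient $m$ returned there. While $\|m\|>1$, call the oracle at $x=y-\hat m$. If $f(x)\le f(y)-s$, move the centre to $x$. This happens at most $\Delta/s$ times.

Otherwise A2 gives $g^T\hat m\le\beta+s=1-s$, and so $g^Tm\le\|m\|^2-s\|m\|^2$. Replace $m$ by $\operatorname{Nr}([m,g])$. By Lemma 2.2, this increases $\|m\|^{-2}$ by at least $s^2/(4L^2)$. □

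**THEOREM 4.2** *If $\beta<2$, Algorithm 3.1 returns a $(2,1)$-stationary point within $(1+\Delta/\eta)(1+L^2/\eta^2)$ calls.*

*Proof* Each exit decreases $f$ by at least $\eta$. Each cut that does not fail increases $\|p\|^2$ by at least $\eta^2/L^2$. This gives the count.

Suppose that the final centre is not $(2,1)$-stationary, and take $w$ from Lemma 2.1 with $r=2$. The initial vector $p=0$ is sound. If step 2 is entered with $p$ sound, then $\|x-y\|\le2$, so $g^Tw>1$. Adding (2.5), we get
$$2g^T(w-p)>2-\beta-\eta=4\eta.$$
By Lemma 2.3 the cut does not fail and the next vector is sound. Hence the method cannot stop at this centre, a contradiction. □

We turn to Algorithm 3.2. The difficulty in the local search is that outcome (c) requires a low function value and a short Goldstein subgradient at the same point.

**LEMMA 4.3** *The local search can be carried out in $O(L^4/\eta^3)$ calls.*

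*Proof* By a call *in direction $u$* we mean a call at $x=c-\rho u$, where $\|u\|=1$.

If any convex combination formed below has norm at most 1, we stop with (a). After each call we stop with (b) if its inequality holds. If it does not hold and $g^Tu\ge2-2\eta$, then $(x,g)$ satisfies (c), and we stop. We may therefore assume that all convex combinations formed have norm greater than 1, and that all calls satisfy
$$f(x)+\rho g^Tu\le\lambda,\qquad g^Tu<2-2\eta.\tag{4.1}$$

Put $q=\lceil1/\eta\rceil$. We store the subgradients in blocks $G_0,\dots,G_q$ and write
$$H_k\triangleq\operatorname{conv}(G_k\cup\dots\cup G_q).$$
We arrange the following two properties, which survive when the sets $H_k$ grow.

(i) Each set $\operatorname{conv}G_k$ contains a vector of norm at most 2.

(ii) For $k\ge1$, each element of $G_k$ was obtained in a direction $\hat m$ with $m\in H_{k-1}$ and $\|m\|\le2$.

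*Filling the blocks.* For $G_0$, make one arbitrary call and let $m$ be its subgradient. While $\|m\|>2$, call in direction $\hat m$ and replace $m$ by $\operatorname{Nr}([m,g])$. By (4.1) and Lemma 2.2, this takes $O(L^4/\eta^2)$ calls.

For $G_k$ we use averaging in the manner of Blackwell [17]. Take $m\in\operatorname{conv}G_{k-1}$ with $\|m\|\le2$. Put $T=L^2/\eta$, $J=\lceil4T/\eta\rceil$ and $S_0=Tm$. For $j=0,\dots,J-1$, call in direction $\hat S_j$, store the answer $g_j$ in $G_k$, and set $S_{j+1}=S_j+g_j$.

The convex combination $S_j/(T+j)$ belongs to $H_{k-1}$ and has norm greater than 1. In particular $\|S_j\|>T$, and
$$\|S_{j+1}\|\le\frac{\|S_{j+1}\|^2+\|S_j\|^2}{2\|S_j\|}\le\|S_j\|+g_j^T\hat S_j+\frac{L^2}{2T}\le\|S_j\|+2-\eta.$$
Thus $\|S_j\|\le2T+(2-\eta)j$, which gives (ii). The mean of the vectors $g_j$ has norm
$$\|S_J-S_0\|/J\le2-\eta+4T/J\le2,$$
which gives (i). Blocks $G_1,\dots,G_q$ cost $O(L^2/\eta^3)$ calls in total.

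*Selecting a point.* Let $m_k=\operatorname{Nr}(H_k)$. Since
$$1<\|m_0\|\le\dots\le\|m_q\|\le2,$$
some $k<q$ satisfies $\|m_{k+1}\|\le\|m_k\|+\eta$. Call in direction $u=\hat m_k$, at the point $y'=c-\rho u$.

If $g^Tu<\|m_k\|-\eta$, add $g$ to $G_{k+1}$ and repeat the selection. Property (ii) is preserved. None of the norms $\|m_j\|$ increases, and by Lemma 2.2 the number $\|m_k\|^2$ decreases by at least $\eta^2/(4L^2)$. Hence there are $O(L^2/\eta^3)$ repetitions.

Otherwise (4.1) gives
$$f(y')+\rho\|m_{k+1}\|\le f(y')+\rho g^Tu+2\eta\le\lambda+2\eta.$$
By (ii), each element of $G_{k+1}\cup\dots\cup G_q$ was obtained in a direction $\hat m$ with $m\in H_k$ and $\|m\|\le2$. Inequality (2.2) yields $u^T\hat m\ge\|m_k\|/2>1/2$, so $\|u-\hat m\|<1$. All these calls were therefore made within distance $\rho\le1$ of $y'$. Thus $m_{k+1}\in\partial_1^Gf(y')$, and (c) holds. □

**LEMMA 4.4** *Any point returned by Algorithm 3.2 is $(1,1)$-stationary.*

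*Proof* Only the stop at step 3 needs an argument. Suppose that $y$ is not stationary, and take $w$ from Lemma 2.1 with $r=1$. Since $m^Tw>1$, the initial element of $P$ is sound. It suffices to show that, when $p$ is sound, one of the cuts (3.1) yields a sound vector.

If $-u^T(w-p)\ge\|p\|-\rho$, Lemma 2.3 applies to the second cut. Otherwise put $z=y-w$. By (2.4),
$$\|x-z\|^2=\|w-p-\rho u\|^2\le1-\|p\|^2+2\rho(\|p\|-\rho)+\rho^2=1-(\|p\|-\rho)^2.$$
So A2 applies to $x$ and $z$, and gives
$$f(y)-1\ge f(z)\ge f(x)+\rho g^Tu-g^T(w-p)-\beta>\lambda-g^T(w-p)-\beta.$$
Hence $g^T(w-p)>\eta$, and Lemma 2.3 applies to the first cut. □

**LEMMA 4.5** *A main iteration of Algorithm 3.2 makes $(L/\eta)^{O(1/\eta)}$ calls.*

*Proof* By Lemma 2.2, step 1 is executed $O(L^4/\eta^2)$ times. The vectors placed in $P$ form a binary tree. Along any branch their norms increase and stay at most 1. A branch therefore has at most $L^2/\eta^2$ cuts of the first kind in (3.1).

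Put $t=\|p\|-\rho$. At the root, $t=(1-e^{-\eta})/\|m\|\ge\eta/4$. A cut of the second kind increases $\|p\|^2$ by at least $t^2$, and so increases $t$ by at least $t^2/2$. It decreases $1/t$ by at least $1/(2+t)\ge1/3$. Hence a branch has at most $12/\eta$ such cuts.

The depth is at most $D=L^2/\eta^2+12/\eta$. A node is determined by its depth and the positions of the cuts of the second kind leading to it. There are thus at most $(D+1)^{1+12/\eta}$ nodes, and Lemma 4.3 completes the proof. □

The value of $f$ may increase between main iterations. Progress is measured instead by
$$\Phi(y,m)\triangleq f(y)+\log\min\{2,\|m\|\},$$
with $\log0=-\infty$.

**LEMMA 4.6** *A main iteration of Algorithm 3.2 that ends with an exit decreases $\Phi$ by at least $\eta$.*

*Proof* The updates of $m$ at step 1 do not increase $\Phi$. At an exit from step 1 we have $\|m\|>2$, and A2 gives
$$f(x)\le f(y)+\beta-g^T\hat m<f(y)-4\eta.$$

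At an exit from step 4 we have $\|m\|\le2$. Put $M=\min\{2,\|m'\|\}$. Since $\log(\rho M)\le\rho M-1$,
$$\Phi(y',m')\le f(y')+\rho M-1-\log\rho\le\lambda+3\eta-1+\log\|m\|.$$
The right-hand side equals $\Phi(y,m)+\beta-2+4\eta=\Phi(y,m)-\eta$. □

**THEOREM 4.7** *Let $\beta<2$ and $L\ge2$. In every dimension, Algorithm 3.2 returns a $(1,1)$-stationary point within*
$$(1+\Delta)(L/\eta)^{O(1/\eta)}$$
*calls, where the implied constant is absolute.*

*Proof* Initially $\Phi\le f(x_0)+\log2$, and $\Phi\ge\inf f$ whenever $\|m\|>1$. By Lemma 4.6 there are at most $2+(\Delta+1)/\eta$ main iterations. Now apply Lemmas 4.4 and 4.5. □

## 5. Lower bounds

Suppose that $f=h+\phi$, with $h$ convex and $\phi$ an $\ell$-Lipschitz function. Then $\partial f\subseteq\partial h+B(0,\ell)$, and so
$$f(z)-f(x)-g^T(z-x)\ge-2\ell\|z-x\|,\qquad g\in\partial f(x).\tag{5.1}$$
The examples of this section have this form with $\ell=\beta/2$, and hence satisfy A2.

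Let $\sigma_K$ be the support function of a set $K$. The extension formula in the next proof is taken from [8].

**LEMMA 5.1** *Let $L>\beta$ and $\Delta>2\beta$. Let $K$ be compact and convex, with $\bar g\in K$ and $K\cup\{0\}\subseteq B(b,\beta/2)$ for some $b$. Let $X$ be a finite set containing $x_0$, such that $\sigma_K(x-x')>0$ for all distinct $x,x'\in X$. Then there is a $C^\infty$ function $f$ such that:*

(i) *$f$ satisfies A1, has compact level sets, and is the sum of a convex function and a $(\beta/2)$-Lipschitz function;*

(ii) *for each $x\in X$, we have $f(x)=0$, $\nabla f(x)=\bar g$, and $\nabla f\in K$ on $B(x,2)$.*

*Proof* Let $U$ be a union of small disjoint closed balls centred at the points of $X$. On the ball around $x$, put $F_0(z)=\bar g^T(z-x)$. If the balls are small enough, then
$$F_0(z)-F_0(z')\le\sigma_K(z-z'),\qquad z,z'\in U.$$
Within one ball this follows from $\bar g\in K$. For different balls it follows from the strict inequalities assumed on $X$. Therefore
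$$F(z)\triangleq\min_{z'\in U}\{F_0(z')+\sigma_K(z-z')\}$$
extends $F_0$. By subadditivity, $F(z+d)-F(z)\le\sigma_K(d)$, so $\nabla F\in K$ almost everywhere. Since $K\subseteq B(0,\beta)$, the function $F$ is $\beta$-Lipschitz.

For large $R$, the function
$$\max\{F(z),-\Delta\}+(L-\beta)\max\{0,\|z\|-R\}$$
equals $F$ on a neighbourhood of each ball $B(x,2)$, $x\in X$. Its first term has gradient in $K\cup\{0\}$ almost everywhere, and so differs from $b^Tz$ by a $(\beta/2)$-Lipschitz function. Convolution with a smooth radial probability density of sufficiently small support gives $f$. □

**THEOREM 5.2** *Let $\beta>1$, $L>\beta$, $\Delta>2\beta$ and $n\ge1$. For every deterministic method and every $N$, there is a $C^\infty$ function with compact level sets, satisfying A1 and A2, on which the first $N$ calls yield no certificate.*

*Proof* Fix $\bar g$ with $1<\|\bar g\|<\beta$, and answer $(0,\bar g)$ to every call. These answers contain no certificate. The ball $K=B(\bar g/2,\beta/2)$ contains $\bar g$ and has the origin in its interior. So Lemma 5.1 applies to the set of queried points. □

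We need one estimate on spheres. If $v$ is uniform on the unit sphere of $\mathbb R^k$, $k\ge2$, its distance from a fixed line $\mathbb Ru$ has density proportional to $t^{k-2}(1-t^2)^{-1/2}$ on $[0,1]$. The second factor is increasing, so
$$\Pr\{\operatorname{dist}(v,\mathbb Ru)\le s\}\le s^{k-1},\qquad0\le s\le1.\tag{5.2}$$

**THEOREM 5.3** *Let $\beta>2$, $L>\beta$, $\Delta>2\beta$ and $n\ge3$. For every deterministic method making at most $N<(\beta/2)^{(n-2)/2}$ calls, there is a $C^\infty$ function with compact level sets, satisfying A1 and A2, on which its output is not even $(2,1)$-stationary.*

*Proof* Put $\ell=\beta/2$, and choose $\tau\in(1,\ell)$ with $N^2(\tau/\ell)^{n-2}<1$. Let $M=\sqrt{\tau^2+\ell^2}$ and $\bar g=Me_1$. Answer $(0,\bar g)$ to every call, and let $X$ consist of the queried points and the output.

For a unit vector $v\perp e_1$, put
$$w=\frac{\tau e_1+\ell v}{M},\qquad K=\{\tau w+\xi\mid\xi\perp w,\ \|\xi\|\le\ell\}.$$
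Then $\bar g\in K$ and $K\cup\{0\}\subseteq B(\tau w,\ell)$. For any unit vector $u$,
$$\sigma_K(u)=\tau w^Tu+\ell\operatorname{dist}(w,\mathbb Ru).$$
This is positive if $\operatorname{dist}(w,\mathbb Ru)>\tau/M$, because then $|w^Tu|<\ell/M$.

Let $u'$ be the projection of $u$ onto $e_1^\perp$. We have
$$\operatorname{dist}(w,\mathbb Ru)\ge\frac{\ell}{M}\operatorname{dist}(v,\mathbb Ru').$$
Choose $v$ uniformly at random. By (5.2), both $\sigma_K(u)$ and $\sigma_K(-u)$ are positive except with probability at most $(\tau/\ell)^{n-2}$. If $u'=0$, they are always positive.

The set $X$ has at most $N(N+1)/2\le N^2$ pairs of points. Hence Lemma 5.1 applies for some $v$. The Goldstein subdifferential of radius 2 at the output is then contained in $K$, and all vectors of $K$ have norm at least $\tau>1$. □

This completes Table 1. An upper bound exponential in $n$ holds under A1 alone [9, Theorem 2.3], so the growth in its last row is indeed exponential.

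We state one consequence in the original units.

**COROLLARY 5.4** *Consider the functions satisfying A1 that are sums of a convex function and an $\ell$-Lipschitz function. The number $\ell$ is known, and only the sum is accessible to the oracle. Assume $L>2\ell$ and $\Delta>4\ell\epsilon$.*

(i) *If $\delta>\ell$, a deterministic method finds an $(\epsilon,\delta)$-stationary point in*
$$O\left(\left(1+\frac{\Delta}{\epsilon(\delta-\ell)}\right)\left(1+\frac{L^2}{(\delta-\ell)^2}\right)\right)$$
*calls.*

(ii) *If $\delta<\ell$ and $n\ge3$, every deterministic method needs at least $(\ell/\delta)^{(n-2)/2}$ calls in the worst case.*

(iii) *The worst-case deterministic cost of a certificate is finite if $\delta>2\ell$ and infinite if $\delta<2\ell$.*

*Proof* By (5.1), A2 holds at every radius with $\kappa=2\ell/\delta$. For (i), apply Theorem 4.2 with $\epsilon/2$ as the unit of length. The other statements follow from Proposition 4.1 and Theorems 5.2 and 5.3, whose examples have the required form by Lemma 5.1(i). □

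## 6. Globally bounded linearization errors

We now strengthen A2 so that the truncation at $-\beta$ in [2] is never active.

**A3** Inequality (2.1) holds for all $x,z\in\mathbb R^n$ and $g\in\partial f(x)$.

The upper bounds of Section 4 remain valid. In addition, certificates now have bounded cost for every $\beta$.

**THEOREM 6.1** *Under A1 and A3, a deterministic method finds a certificate within*
$$1+(1+\Delta)\lceil L^2\rceil(4\beta+9)^n$$
*calls.*

*Proof* Let $y$ be the current centre and $R=\beta+2$. Cover $B(y,R)$ by at most $(1+4R)^n$ balls of radius $1/2$. In each of these balls make $\lceil L^2\rceil$ calls, taking $x_{i+1}$ to be the projection of $x_i-g_i/L^2$ onto the ball. For every $z$ in the ball,
$$\|x_{i+1}-z\|^2\le\|x_i-z\|^2-\frac{2g_i^T(x_i-z)-1}{L^2}.$$
Summing shows that $g_i^T(x_i-z)\le1$ for at least one of these calls.

If some call gives $f(x_i)\le f(y)-1$, move the centre there and restart. This happens at most $\Delta$ times. Otherwise, using all the calls of this round, define
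$$\Gamma(z)\triangleq\operatorname{conv}\{g_i\mid\|x_i-z\|\le1,\ g_i^T(x_i-z)\le1\},\qquad z\in B(y,R).$$
This map has a closed graph and non-empty convex values. Apply Kakutani's fixed point theorem to
$$(z,g)\mapsto\Big(\operatorname*{argmin}_{z'\in B(y,R)}g^Tz'\Big)\times\Gamma(z)$$
on $B(y,R)\times B(0,L)$. We obtain $z$ and $g\in\Gamma(z)$ with $g^T(y-z)=R\|g\|$. By A3, each $g_i$ occurring in $\Gamma(z)$ satisfies
$$g_i^T(y-z)\le f(y)-f(x_i)+\beta+1\le R.$$
Thus $\|g\|\le1$. The bundle contains a certificate, which can be extracted without further calls. □

To show that the exponent is nearly optimal, we hide a zero of a vector field at the end of a long path. Let $n\ge4$, write $x=(\xi,t)\in\mathbb R^{n-1}\times\mathbb R$, and put
$$Q=B(0,R+2)\times[-3,1],\qquad d(x)=\operatorname{dist}(x,Q).$$
We consider polygonal paths $\gamma:[0,S]\to B(0,R)\subset\mathbb R^{n-1}$, parametrized by arc length, with $\gamma(0)=0$ and
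$$\|\gamma(s)-\gamma(s')\|<11\quad\Longrightarrow\quad|s-s'|\le8\|\gamma(s)-\gamma(s')\|.\tag{6.1}$$
Extend $\gamma$ to $\mathbb R$ by its endpoint values, and let $\nu(\xi)$ be the distance from $\xi$ to the path. For $\nu(\xi)\le2$, define
$$s(\xi)\triangleq\max\{s-16\|\xi-\gamma(s)\|\mid s\in[0,S],\ \|\xi-\gamma(s)\|\le8\}.$$

Let $Z=(\gamma([0,S])\times\{0\})\cup(\{0\}\times(-\infty,0])$. For $t\ge-1$, put $F=(H,V)$, where
$$H(\xi,t)=\min\{1,2-\nu(\xi)\}\big[\xi-\gamma\big(s(\xi)+16\min\{t,1\}\big)\big]$$
if $\nu(\xi)\le2$, $H=0$ otherwise, and
$$V(x)=\min\{1,2\operatorname{dist}(x,Z)-1\}.$$
With $\bar\xi=\xi/\max\{1,\|\xi\|\}$, set
$$F(\xi,-2)=(\bar\xi,V(\xi,-1)),\qquad F(\xi,t)=(\bar\xi,-1)\quad\text{for }t\le-3,$$
and interpolate linearly in $t$ on $[-3,-2]$ and on $[-2,-1]$.

**LEMMA 6.2** *The field $F$ has an absolute Lipschitz constant, and $F^T\nabla d\ge0$ outside $Q$. If $\|\xi-\gamma(S)\|>24$, then $\|F(\xi,t)\|\ge1/8$. In that case $F(\xi,t)$ is also unchanged when the path is extended, subject to (6.1), by an edge at distance greater than 12 from $\xi$.*

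*Proof* Let $\nu=\nu(\xi)\le2$, and let $\gamma(s_0)$ be a nearest point of the path. If $a=\|\xi-\gamma(s)\|\le8$, then (6.1) gives
$$s-16a\le s_0+8\nu-8a.$$
It follows that
$$s_0-16\nu\le s(\xi)\le s_0,\tag{6.2}$$
and that a maximizer in the definition of $s(\xi)$ has $a\le3\nu\le6$. Such a maximizer remains feasible when $\xi$ moves by at most 2. Hence
$$|s(\xi)-s(\xi')|\le16\|\xi-\xi'\|\tag{6.3}$$
for points of the domain at distance at most 2. Also $s(\gamma(s))=s$ on $[0,S]$, by (6.2).

By (6.2), the bracket in $H$ has norm at most 50. Together with (6.3), this gives the Lipschitz bound.

For $\|\xi\|>R+2$, the first component of $F$ is a non-negative multiple of $\xi$. The last component equals $1$ for $t>1$ and $-1$ for $t<-3$. This proves $F^T\nabla d\ge0$.

Now assume $\|\xi-\gamma(S)\|>24$. If $\nu\le2$, the argument of $\gamma$ in $H$ is at most $s_0+16<S$. The other ingredients of $F$ involve only parts of the path within distance 8 of $\xi$. This proves the assertion on extensions.

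For the lower bound on $\|F\|$, first let $t\ge-1$. If $\nu\ge1$, then $V=1$. Suppose that $\nu<1$ and $\|H\|<1/8$. Put
$$s'=\max\{0,s(\xi)+16\min\{t,1\}\}.$$
Then $\|\xi-\gamma(s')\|<1/8$, so $|s(\xi)-s'|<2$ by (6.3). If $s'>0$, this gives $|t|<1/8$. If $s'=0$, it gives $t<1/8$, and we also have $\|\xi\|<1/8$. In both cases $\operatorname{dist}(x,Z)\le1/4$, so $V\le-1/2$.

Finally, $V(\xi,-1)=\min\{1,2\|\xi\|-1\}$, and (6.3) gives $H(\xi,-1)=\xi$ for $\|\xi\|\le1$. For $-2\le t\le-1$, the field therefore either has last component 1 or equals $(\xi,2\|\xi\|-1)$. For $t\le-2$, either $\|\bar\xi\|\ge1/4$ or the last component is at most $-1/2$. In all these cases $\|F\|\ge1/4$. □

**LEMMA 6.3** *Let $R\ge10^5$ and $N\le(R/10^5)^{n-3}$. One can answer $N$ adaptively chosen points $x_i$ with unit vectors $g_i$ so that*
$$\|g_i-g_j\|\le C_0\|x_i-x_j\|,\qquad g_i^T\nabla d(x_i)\ge0\quad\text{if }x_i\notin Q,$$
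*where $C_0$ is an absolute constant.*

*Proof* We add one edge to the path before each answer. Let $z$ be the current endpoint. We maintain a finite set $A$ which contains the components $\xi_i$ of the answered points and comes within distance 1 of every point of every edge except the last. We also maintain
$$U_A(z)\triangleq\sum_{a\in A}\left(\frac{24}{\|z-a\|}\right)^{n-2}\le\frac14.\tag{6.4}$$
In particular, $z$ is at distance greater than 24 from $A$. Initially $z=0$ and $A=\emptyset$.

When a point $(\xi,t)$ arrives, form $A'$ by adding to $A$ the point $\xi$ and at most $2R+1$ points covering the last edge, if there is one. Then $|A'|\le3NR$. Choose $z'$ uniformly in $B(0,R)$.

Since $B(0,R)\subseteq B(z,2R)$, estimate (5.2) shows that $z'-z$ makes an angle at most $\vartheta<\pi/2$ with a given direction with probability at most $(2\sin\vartheta)^{n-2}$. Consider three events.

(i) The edge $[z,z']$ comes within distance 12 of $A$. This has probability at most $U_A(z)\le1/4$.

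(ii) The angle at $z$ between this edge and the previous one is at most $\arcsin(1/4)$. This has probability at most $2^{2-n}\le1/4$.

(iii) $U_{A'}(z')>1/4$. The mean of $\|z'-a\|^{2-n}$ is largest for $a=0$, where it equals $(n-1)R^{2-n}$. Hence
$$\mathbb E\,U_{A'}(z')\le3NR(n-1)(24/R)^{n-2}\le1/16,$$
and this event has probability at most $1/4$.

Fix $z'\ne z$ avoiding all three events, and append the edge. Then (6.4) holds for $A'$ and $z'$. Non-adjacent edges are at distance at least 11. Points of adjacent edges at distances $a$ and $b$ from the common vertex are at least $\max\{a,b\}/4\ge(a+b)/8$ apart. So (6.1) is preserved.

Answer with $F/\|F\|$ for the current path. By Lemma 6.2, later extensions do not change earlier answers. All answers therefore come from one Lipschitz field whose norm is at least $1/8$ at the queried points. The two inequalities follow. □

**THEOREM 6.4** *There is an absolute constant $C$ with the following property. Let $n\ge4$ and $\beta,L,\Delta\ge C$. On the class of $C^1$ functions with compact level sets satisfying A1 and A3, every deterministic method needs, in the worst case,*

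(i) *more than $(\beta/C)^{n-3}$ calls to find a certificate;*

(ii) *more than $e^{(n-1)/1600}-1$ calls to find a $(1,1)$-stationary point.*

*Proof* We take $x_0=0$, work with small absolute values of $\epsilon$ and $\delta$, and normalize at the end. Let $R\ge2\cdot10^5$, and define the convex $C^1$ function
$$h(x)=\int_0^{d(x)}\min\{5,\max\{0,a-1\}\}\,da.$$

*The answers.* Run the strategy of Lemma 6.3. At $x_i$, return the value $h(x_i)$ and the vector
$$\bar g_i=\begin{cases}g_i&\text{if }d(x_i)\le2,\\ \nabla h(x_i)&\text{otherwise.}\end{cases}$$
In both cases $\|\bar g_i\|\ge1$.

For a queried point $y=x_j$, put $w_0=g_j$ if $d(y)\le1/2$, and $w_0=g_j+\nabla d(y)$ otherwise. Then $\|w_0\|\le2$ and $w_0^Tg_j\ge1$. In the second case also $w_0^T\nabla d(y)\ge1$. The map $\nabla d$ is 8-Lipschitz on $\{d\ge1/4\}$, and $\nabla h=0$ on $\{d\le1\}$. So there is an absolute $r\in(0,1/4]$ such that
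$$w_0^Tg\ge0.9\|g\|\tag{6.5}$$
whenever $g$ is an answer given in $B(y,r)$ or a value of $\nabla h$ on that ball.

Set $\epsilon=r/2$ and $\delta=1/600$. The points involved in a certificate would all lie within distance $r$ of one of them. By (6.5), any convex combination of their answers has norm at least $0.45$. Thus there is no certificate within $(R/10^5)^{n-3}$ calls. For part (i), put $f_0=h$.

*A hidden descent direction.* For part (ii), treat the output $y$ as one more queried point. Suppose that there are at most $e^{(n-1)/1600}$ points in all. This is less than $2^{n-3}$, so Lemma 6.3 applies.

For a uniform unit vector $v\perp w_0$ and a fixed $u$, the standard bound on spherical caps [18] gives
$$\Pr\{|v^Tu|>\|u\|/20\}\le2e^{-(n-1)/800}.$$
We can therefore choose $v$ with $|v^T(x_i-x_j)|\le\|x_i-x_j\|/20$ for all $i,j$. Assign the constant value $v^Tx_i$ to a small ball around each $x_i$. Lipschitz extension and convolution then give a smooth $(1/10)$-Lipschitz function $\psi$ with $\psi(x_i)=v^Tx_i$.

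Take a smooth $\chi:\mathbb R\to[0,1]$, equal to 1 on $(-\infty,3]$ and to 0 on $[4,\infty)$, with $|\chi'|\le2$. Put
$$f_0(x)=h(x)+\frac1{20}\chi(d(x))\sin\big(v^Tx-\psi(x)\big),\qquad w=w_0+\frac v2.$$
The added term vanishes at every $x_i$, and its gradient has norm at most $1/5$. Moreover $\|w\|\le5/2$, and $w^Tg\ge0.4\|g\|$ for the vectors in (6.5).

On $B(y,r)$ we have $w^T(v-\nabla\psi)\ge1/4$ and $\cos(v^Tx-\psi(x))\ge1/2$. At points of this ball with $d\le3$, it follows that $w^T\nabla f_0\ge1/160$. At points with $d\ge3$, we have $\|\nabla h\|\ge2$, and so $w^T\nabla f_0\ge0.8-0.5>1/160$.

*Matching the answers.* In both parts, define
$$f(x)=f_0(x)+\sum_i\zeta(\|x-x_i\|)\big(\bar g_i-\nabla f_0(x_i)\big)^T(x-x_i),$$
summing over the distinct queried points. Here $\zeta:[0,\infty)\to[0,1]$ is smooth and equals 1 near zero. Both its support and $\sup_a|a\zeta'(a)|$ can be made arbitrarily small, by letting $\zeta$ vary slowly with $\log a$.

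The function $f$ is $C^1$ and reproduces all the answers. On the support of the $i$-th correction, $\nabla f$ is arbitrarily close to the segment $[\nabla f_0(x_i),\bar g_i]$. In part (ii), we thus obtain $w^T\nabla f\ge1/200$ on $B(y,\epsilon)$. Every element of $\partial_\epsilon^Gf(y)$ then has norm at least $1/500>\delta$.

*The assumptions.* The corrections vanish when $d(x_i)\ge4$. For a suitable $\zeta$, we therefore have $f=h$ on $\{d\ge5\}$, while $|f-h|\le1$ and $\|\nabla f\|\le5$ everywhere. Hence $f$ has compact level sets and $f(x_0)-\inf f\le1$.

If $d(x)>5$, convexity of $h$ shows that all errors of the linearization at $x$ are at least $-1$. If $d(x)\le5$, then $f(x)\le9$, and for every $z$,
$$f(z)\ge5d(z)-31,\qquad\|z-x\|\le d(z)+\operatorname{diam}Q+5.$$
The error is then at least $-5\operatorname{diam}Q-65\ge-11R$.

After normalization, the Lipschitz constant and the gap are bounded by absolute constants, and A3 holds with $13200R/r$ in place of $\beta$. Taking $R=r\beta/13200$ and $C$ large enough proves both statements. □

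*Remark 6.5* Three questions are not settled here. Under A2 we have not treated certificates at $\kappa=1$ or stationary points at $\kappa=2$. The bound of Theorem 4.7 is polynomial for each fixed $\kappa<2$, but its degree grows as $\kappa$ approaches 2, and we do not know whether this is necessary. Under A3, Theorems 4.7 and 6.4 place the threshold for dimension-free stationarity between 2 and an absolute constant, without determining its value.
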